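\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{fullpage}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{prop}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thrm]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\ord}{ord}

\title[Irreducibility to the Burgers equation]{Free Jacobi process with algebraic initial data: irreducibility to the Burgers equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When two orthogonal projections both have rank $1/2$, the spectral dynamics of their free Jacobi process reduce to the inviscid Burgers equation. We prove a converse for non-free pairs whose initial Herglotz transform is algebraic. If the ranks are not both $1/2$, then the time-dependent Herglotz transform cannot be built in finitely many steps from algebraic functions, solutions of linear differential systems along vector fields, arbitrary holomorphic functions of one variable and arbitrary holomorphic solutions of the Burgers equation. For one projection of rank $\theta\in(0,1)\setminus\{1/2\}$ and any fixed positive time, we also show that the inverse of the flow cannot be built from algebraic functions, solutions of linear differential equations, the Herglotz transform of the free unitary Brownian motion and the inverse flows of all ranks other than $\theta$ and $1-\theta$. In this sense, the contour integration in Demni's formula for that inverse cannot be removed.
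\end{abstract}

\maketitle

\section{Background and motivation}

Let $P,Q$ be orthogonal projections in a von Neumann algebra with a faithful tracial state $\tau$, and let $(Y_t)_{t\ge0}$ be a free unitary Brownian motion (\cite{Bia}) which is $*$-free from $\{P,Q\}$. The free Jacobi process $J_t:=PY_tQY_t^*P$ of \cite{Dem08} is usually studied through the unitary operator
\[
U_t:=RY_tSY_t^*,\qquad R:=2P-{\bf 1},\quad S:=2Q-{\bf 1},
\]
and its Herglotz transform
\[
H(t,z):=1+2\sum_{j\ge1}\tau(U_t^j)z^j .
\]
Indeed, $H(t,z)$ and the Cauchy transform of $J_t$ at $(1+z)^2/(4z)$ are affine functions of each other, with coefficients rational in $z$ (\cite{Ham2}, section 3). We write $\kappa:=\tau(R)$, $\kappa':=\tau(S)$ and $H_0:=H(0,\cdot)$.

If both ranks equal $1/2$, then $H$ solves the inviscid Burgers equation in the variables $(\log z,t)$. The law of $U_t$ is then the free multiplicative convolution of the laws of $U_0$ and $Y_{2t}$ (\cite{DHH}, \cite{IU}, see also \cite{CK}). When in addition $P=Q$, the function $H(t,\cdot)$ is the Herglotz transform $K_{2t}$ of $Y_{2t}$, that is, the inverse near $a=1$ of
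\[
\xi_{2t}(a):=\frac{a-1}{a+1}e^{ta}
\]
(\cite{Bia1}). For $P=Q$ of any rank in $(0,1)$, the flow found in \cite{DHmi} gives $H^2=a^2+4\kappa^2z/(1-z)^2$, where $a=\Phi_{\kappa,t}^{-1}(z)$ is the solution near $1$ of
\begin{equation}\label{Phi}
\frac{a^2}{a^2-\kappa^2}\,\frac{4\xi_{2t}(a)}{(1+\xi_{2t}(a))^2}=\frac{4z}{(1+z)^2}.
\end{equation}
Demni \cite{Dem16} computed the Taylor coefficients of this function and expressed it through $K_{2t}$, at the cost of a contour integral. For small $z$ and a suitable circle $\gamma$ around $\kappa$, his formula reads
\begin{equation}\label{Contour}
z\partial_z\Phi^{-1}_{\kappa,t}(z)=\frac{1-z}{2i\pi}\int_\gamma\frac{K(K^2-1)}{(tK^2+2-t)(\zeta K-\kappa)}\,\frac{d\zeta}{Z},
\end{equation}
where $Z:=\sqrt{(1-z)^2+4\zeta^2z}$ and $K:=K_{2t}\big((1+z-Z)/(1+z+Z)\big)$.

Much has been learnt since then. The inverse of the flow extends to the unit disc (\cite{DH1}). Two arbitrary projections were treated in \cite{Ham1} and \cite{Ham2}. Another implicit description for equal ranks, based on a deformation of $\xi_{2t}$, is given in \cite{DH2}, and an equation for the $S$-transform is derived in \cite{DGH} and solved there for ranks $1/2$. For general ranks, these descriptions involve a series, a definite integral or a new implicit function. To our knowledge, it has not been shown that this is unavoidable. A priori, a change of variables could lead back to $K_{2t}$, or at least to a free convolution semigroup started at a well-chosen measure.

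In this paper we rule out both possibilities when $H_0$ is an algebraic function. This assumption holds whenever $P$ and $Q$ generate a finite-dimensional algebra, since $H_0$ is then rational. In particular it holds for commuting projections and for $P=Q$. Under this assumption, Theorem \ref{Main} states that $H$ has a finite expression through solutions of the Burgers equation, in the broad sense of section 2, exactly when both ranks are $1/2$ or the projections are free. Theorem \ref{Fixed} deals with a single time. For $P=Q$ and $0<|\kappa|<1$, it shows that the one definite integral in \eqref{Contour} cannot be traded for any finite number of algebraic operations, linear differential equations and substitutions into the functions $K_{2s}$. The functions $\Phi^{-1}_{\lambda,s}$ with $\lambda^2\ne\kappa^2$ do not help either.

Our method descends from Liouville's theory of solvability in finite terms, as developed by Rosenlicht \cite{Ros69} and Ax \cite{Ax}, and as applied to the Lambert function in \cite{BCDJ}. From these works comes the idea of separating an exact differential from a logarithmic one. The comparison of two first-order equations through their invariant differentials is found in \cite{Ros74} and \cite{HI}. Representations of solutions of partial differential equations by arbitrary functions of one variable have been studied by Beloshapka (see \cite{Bel}), and the model theory of the generic solution of the Burgers equation by Kowalski \cite{Kow}. The main difficulty here is that a formula may call on \emph{any} solution of the Burgers equation, in \emph{any} coordinates constructed earlier. We show that such a formula would turn an explicit two-parameter family of algebraic curves into straight lines, and then that no change of coordinates does this.

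The results are stated in the next section. Section 3 puts the flow in a form suited to differential algebra. Section 4 handles linear and exponential equations and settles the fixed-time problem. Section 5 is devoted to the Burgers equation, and the last section contains a consequence for densities and an open question.

\section{Finite formulas: statement of the results}

We work either with the two variables $(t,z)$, or with the single variable $z$ when $t>0$ is fixed. Let $\Omega$ be a ball in the corresponding complex space, as small as we wish, and let $\cM$ be the field of meromorphic functions on $\Omega$. A \emph{tower} is a finite chain
\[
F_0\subset F_1\subset\dots\subset F_N\subset\cM .
\]
Here $F_0$ is the field of rational functions. Each later field is obtained from the previous one, say $F$, by adjoining one of the following objects together with all its partial derivatives.
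\begin{itemize}
\item[(A)] A function algebraic over $F$.
\item[(L)] The components of a vector ${\bf f}$ such that $D{\bf f}=M{\bf f}$, where $D$ is a nonzero vector field and $M$ is a square matrix, both with coefficients in $F$.
\item[(W)] A solution $b$ of $e^{sb}=f(b)$, where $s\in F\setminus\{0\}$ and $f$ is a rational function with coefficients in $F$.
\item[(J$_\lambda$)] For a given $\lambda\in\C$, a solution $b$ of
\begin{equation}\label{Jstep}
\frac{b^2}{b^2-\lambda^2}\,\frac{4\xi_{2s}(b)}{(1+\xi_{2s}(b))^2}=u,\qquad u,s\in F,\quad s\neq0 .
\end{equation}
\item[(B)] In two variables only: a solution $w$ of $\partial_vw+w\partial_uw=0$. Here $u,v\in F$ have a nonzero Jacobian, and the derivatives are taken in the coordinates $(u,v)$.
\end{itemize}
A function is \emph{obtainable} by some of these steps if one of its analytic continuations lies in a tower made of such steps.

\begin{thrm}\label{Main}
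Assume that $H_0$ is algebraic. Then $(t,z)\mapsto H(t,z)$ is obtainable by the steps {\rm(A), (L), (W), (B)} if and only if $\tau(P)=\tau(Q)=1/2$ or $P$ and $Q$ are free.
\end{thrm}

\begin{thrm}\label{Fixed}
Fix $t>0$.
\begin{itemize}
\item[(i)] Assume that $H_0$ is algebraic, that $P$ and $Q$ are not free, and that their ranks are not both $1/2$. Then $z\mapsto H(t,z)$ is not obtainable by the steps {\rm(A), (L), (W)}.
\item[(ii)] If $0<|\kappa|<1$, then $\Phi_{\kappa,t}^{-1}$ is not obtainable by the steps {\rm(A), (L), (W)} together with all the steps {\rm(J$_\lambda$)}, $\lambda^2\neq\kappa^2$.
\end{itemize}
\end{thrm}

The restrictions $\kappa\neq0$ and $\lambda^2\neq\kappa^2$ in (ii) are necessary, since $\Phi_{0,t}^{-1}=K_{2t}$ and $\Phi_{-\kappa,t}^{-1}=\Phi_{\kappa,t}^{-1}$. The next two remarks describe what the steps allow.

\begin{remark}
Step (L) produces exponentials, logarithms, primitives in either variable and hypergeometric functions of elements of $F$. In two variables it also produces $g(f)$ for every holomorphic function $g$ and every $f\in F$: take $M=0$ and a vector field killing $f$. Step (W) produces the Lambert function, its generalizations studied in \cite{MB}, and $K_{2s}(u)$ for $s,u\in F$.
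\end{remark}

\begin{remark}
Steps (L) and (B) cover the free convolution semigroups with arbitrary compactly supported data. Indeed, let $g(u,v)$ be defined by
\[
u=\phi(g)+v\chi(g)
\]
with $\phi,\chi$ holomorphic. Then $\chi(g)$ solves the Burgers equation, and $g$ is recovered by inverting $\chi$ locally (or $\phi$, if $\chi$ is constant). The Cauchy transform of $\mu\boxplus\nu^{\boxplus v}$ at $u$ has this form, with $\chi$ the $R$-transform of $\nu$. The same holds for $\mu\boxtimes\nu^{\boxtimes v}$, for measures with nonzero means, after taking logarithms of $S$-transforms. Finally, substituting two functionally dependent elements of $F$ into any function of two variables is a step (L).
\end{remark}

\section{From the spectral dynamics to an exponential equation}

Set
\[
m:=\kappa\kappa',\qquad n:=\kappa^2+\kappa'^2,\qquad x:=\frac{z+z^{-1}}2,\qquad V:=\frac{2mx+n}{x^2-1}.
\]
As a function of $z$, $V$ is holomorphic near the origin and vanishes there. We use two known facts (\cite{Ham1}, see also equation (3.3) and section 5.2 of \cite{Ham2}). The first is the equation
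\begin{equation}\label{PDE}
\partial_tH+zH\partial_zH=\frac z2\,\partial_zV .
\end{equation}
The second is that $H(t,z)=\sqrt{1+V}$ for all $t\geq 0$ when $P$ and $Q$ are free. They give the ``if'' part of Theorem \ref{Main}. In the free case $H$ is algebraic, and when $n=0$ it is obtained by (B) with $(u,v)=(\log z,t)$.

\emph{Until the end of section 5, we assume that $H_0$ is algebraic, that $n\neq0$, and that $P$ and $Q$ are not free.} In particular $|\kappa|,|\kappa'|<1$. The joint distribution of $R$ and $S$ is determined by $\kappa,\kappa'$ and $H_0$. Hence $H_0\neq\sqrt{1+V}$, and
\begin{equation}\label{a0}
a_0(y):=\sqrt{H_0(y)^2-V(y)}=1+cy^k+O(y^{k+1})\qquad\text{for some } c\neq0,\ k\ge1 .
\end{equation}

The characteristics of \eqref{PDE} were studied in \cite{DHmi} and \cite{Ham1}, and we integrate them in the form that we need. They solve
\[
\dot z=zH,\qquad \dot H=\frac z2\,\partial_zV,\qquad (z,H)|_{t=0}=(y,H_0(y)).
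\]
This system is holomorphic near its rest point $(0,1)$, and $z=e^ty+O(y^2)$. Therefore the inverse flow $y=y(t,z)$ and the function $H$ are holomorphic in a neighbourhood of $[0,\infty)\times\{0\}$ in $\C^2$. Since $H^2-V$ is constant along characteristics, we have
\[
a:=\sqrt{H^2-V}=a_0(y).
\]
Each of $H,a,y$ is thus algebraic over the field generated by $z$ and either of the other two. It suffices to prove the theorems for $a$, and they then hold for the inverse flow as well. For $P=Q$, the function $a$ is $\Phi^{-1}_{\kappa,t}(z)$.

Define
\[
h:=\frac{z-z^{-1}}2H,\qquad N_\pm:=a^2x+m\pm ah .
\]
Then
\begin{equation}\label{h}
h^2=a^2(x^2-1)+2mx+n,\qquad N_+N_-=(a^2-\kappa^2)(a^2-\kappa'^2).
\end{equation}
Along a characteristic, $\dot x=h$. By \eqref{h}, it follows that $\dot h=a^2x+m$, and so $\dot N_\pm=\pm aN_\pm$. Let $\rho=\rho_0(y)$ be the initial value of $N_+/N_-$. We obtain the exponential equation
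\begin{equation}\label{EG}
G=e^E,\qquad\text{where}\quad E:=2ta,\qquad G:=\frac{N_+}{\rho N_-}.
\end{equation}
At time zero $N_-\sim1/y$, so the second identity in \eqref{h} gives
\begin{equation}\label{rho0}
\rho_0(y)=(1-\kappa^2)(1-\kappa'^2)y^2+O(y^3).
\end{equation}
The functions $a_0$ and $\rho_0$ are algebraic and $a_0$ is not constant. Hence $\rho$ is algebraic over $\C(a)$, and we may set
\[
\ell:=\frac1\rho\,\frac{d\rho}{da},\qquad \ell':=\frac{d\ell}{da}.
\]
Both belong to $\C(a,\rho)$.

\begin{lem}\label{Rigid}
Let $\cL$ be a field containing $\C(t,x,a,h,\rho)$ and let $\Delta$ be a $\C$-linear derivation of $\cL$. Then
\begin{equation}\label{dG}
\frac{\Delta G}{G}=\Big(\frac rh-\ell\Big)\Delta a+\frac{2a}h\,\Delta x,\qquad
r:=2\,\frac{m(2mx+n)-a^2(nx+2m)}{(a^2-\kappa^2)(a^2-\kappa'^2)} .
\end{equation}
Let moreover $\cK\subset\cL$ be an algebraically closed field which contains $\C(t,x)$ but not $a$.
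\begin{itemize}
\item[(i)] We have $h\notin\cK(a,\rho)$.
\item[(ii)] If $\Delta t$, $\Delta x$, $\Delta E$ and $\Delta G/G$ all lie in $\cK$, then they all vanish.
\end{itemize}
\end{lem}

\begin{proof}
Write $A:=a^2x+m$. By \eqref{h}, $h\Delta h=a(x^2-1)\Delta a+A\Delta x$. The logarithmic derivative of $N_+/N_-$ is $2[A\Delta(ah)-ah\Delta A]/(N_+N_-)$, and
\[
h\,[A\Delta(ah)-ah\Delta A]=\big[h^2(m-a^2x)+a^2(x^2-1)A\big]\Delta a+aN_+N_-\Delta x .
\]
The bracket on the right equals $m(2mx+n)-a^2(nx+2m)$. This proves \eqref{dG}.

(i) Let $\Sigma$ be the smooth projective complex curve with function field $\C(a,\rho)$. Since $a\notin\cK$, the field $\cK(a,\rho)$ is the function field of $\Sigma$ after extension of scalars to $\cK$. The branch values of the function $a$ on this curve lie in $\C\cup\{\infty\}$. On the other hand $V\in\cK\setminus\C$, because $n\ne0$. Thus $h^2=(x^2-1)(a^2+V)$ has simple zeros above $a=\pm\sqrt{-V}$, and it is not a square.

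(ii) We have $\Delta a=c_0+c_1a$, where $c_0=\Delta E/(2t)$ and $c_1=-\Delta t/t$ lie in $\cK$. By (i) and \eqref{dG},
\[
(c_0+c_1a)\,r+2a\Delta x=0 .
\]
This is an identity between rational functions of $a$ over $\cK$. The function $r$ is $O(a^{-2})$ at infinity, so $\Delta x=0$. It is nonzero because $n\neq0$, so $c_0=c_1=0$. Finally $\Delta G=0$ by \eqref{dG}.
\end{proof}

\section{Linear and exponential equations}

\subsection{Differential fields}
All fields have characteristic zero, and a bar denotes algebraic closure. We recall some standard facts. A derivation extends uniquely to an algebraic extension. The constants of an algebraically closed differential field form an algebraically closed field. A differential subfield is linearly disjoint, over its own constants, from the constants of the ambient field. Two algebraically independent extensions of an algebraically closed field are linearly disjoint over it.

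The first lemma is the classical residue argument behind \cite{Ros69} and \cite{Ax}. The other two are consequences of it.

\begin{lem}\label{Res}
Let $\Bbbk$ be algebraically closed, let $c$ be transcendental over $\Bbbk$, and let $\partial=d/dc$ on $\overline{\Bbbk(c)}$. If $\partial f=\sum_j\lambda_j\,\partial g_j/g_j$ in this field, with finitely many $\lambda_j\in\Bbbk$, then $\partial f=0$.
\end{lem}

\begin{proof}
Consider a smooth projective curve over $\Bbbk$ on which $c$, $f$ and the $g_j$ are rational functions. The forms $dg_j/g_j$ have at most simple poles. If $f$ is not constant, it has a pole, where $df$ has a pole of order at least two.
\end{proof}

\begin{lem}\label{Sep}
Let $\Bbbk\subset\cK\subset\cL$ be algebraically closed fields. Let $(c_i)$ be a transcendence basis of $\cL$ over $\cK$, let $\partial$ be one of the $\cK$-linear derivations $\partial/\partial c_i$, and let $\cC$ be the algebraic closure of the field generated over $\Bbbk$ by the $c_i$. If $f,g\in\cL$ and $\partial f-\partial g/g\in\cC$, then $\partial f\in\cC$.
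\end{lem}

\begin{proof}
Let $(b_j)$ be a transcendence basis of $\cK$ over $\Bbbk$. It is also one of $\cL$ over $\cC$. Fix $j$. The translation $b_j\mapsto b_j+1$, with the other basis elements fixed, extends to a $\Bbbk$-automorphism of $\cK$. By linear disjointness, it extends further to an automorphism $\sigma$ of $\cL$ which fixes $\cC$ pointwise.

The derivations $\sigma\partial\sigma^{-1}$ and $\partial$ agree on $\cK$ and on the $c_i$, so they are equal. The hypothesis then gives
\[
\partial(\sigma f-f)=\frac{\partial(\sigma g)}{\sigma g}-\frac{\partial g}g ,
\]
and Lemma \ref{Res} shows that $\sigma$ fixes $\partial f$. Consider the minimal polynomial of $\partial f$ over the field of rational functions of the $b_j$ with coefficients in $\cC$. Its coefficients are periodic in every $b_j$, so they lie in $\cC$. Hence $\partial f\in\cC$.
\end{proof}

\begin{lem}\label{Const}
Let $D$ be a derivation of an algebraically closed field $\cL$, and let $\cK$ be an algebraically closed subfield stable under $D$. Assume that $\cL$ is algebraic over the field generated by $\cK$ and $\ker D$. If $f,g\in\cL$ and $Df=Dg/g$, then $Df\in\cK$.
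\end{lem}

\begin{proof}
Put $\cC:=\ker D$ and $\Bbbk:=\cK\cap\cC$. A transcendence basis $(c_i)$ of $\cC$ over $\Bbbk$ is one of $\cL$ over $\cK$. Each $\partial_i=\partial/\partial c_i$ commutes with $D$, since the commutator kills $\cK$ and the basis. Therefore
\[
D\Big(\partial_if-\frac{\partial_ig}g\Big)=\partial_i\Big(Df-\frac{Dg}g\Big)=0 .
\]
By Lemma \ref{Sep}, $\partial_if\in\cC$. Thus $\partial_iDf=D\partial_if=0$ for every $i$, which means that $Df\in\cK$.
\end{proof}

\subsection{The first appearance of $a$ in a tower}
Analytic continuation is an isomorphism of differential fields, and it extends to algebraic closures. For any continuation of $H$ to $\Omega$, we may therefore regard $a,h,\rho,E,G$ as elements of $\overline{\cM}$ with the same algebraic and differential relations as above. They are all algebraic over $\C(t,x,a)$. We use $x$ instead of $z$ as a coordinate.

For a derivation $\Delta$ of a field containing $E$ and $G$, put
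\[
\Theta(\Delta):=\Delta E-\frac{\Delta G}G .
\]
This expression is linear in $\Delta$, and
\begin{equation}\label{Closed}
\Delta_1\Theta(\Delta_2)-\Delta_2\Theta(\Delta_1)=\Theta([\Delta_1,\Delta_2]).
\end{equation}
By \eqref{EG}, $\Theta$ vanishes on every vector field, that is, on every linear combination of the coordinate derivatives.

First, $a\notin\overline{F_0}$. Otherwise Lemma \ref{Res} and $\Theta(\partial_x)=0$ would give $\partial_xa=0$, contrary to \eqref{a0}. So if $a$ is algebraic over the top field of a tower, there is an index $i$ such that
\begin{equation}\label{First}
a\in\cF'\setminus\cF,\qquad \cF:=\overline{F_i},\quad\cF':=\overline{F_{i+1}} .
\end{equation}
Both fields are stable under the coordinate derivatives, and $\cF'$ contains $h,\rho,E,G$. This step is clearly not of type (A). We exclude the other types one at a time. The next two propositions hold in one variable and in two.

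\begin{prop}\label{PropL}
The step \eqref{First} is not of type {\rm(L)}.
\end{prop}

\begin{proof}
Suppose that it is. Then $a$ is algebraic over the field generated by $\cF$ and the derivatives of ${\bf f}$ up to some order. The commutator of $D$ with a coordinate derivative is a vector field with coefficients in $\cF$. By induction on the order, the vector of all these derivatives again satisfies a linear system along $D$ over $\cF$. We may thus assume that $a\in\cL_0:=\overline{\cF({\bf f})}$. This field is stable under $D$.

Adjoin to $\cL_0$ a square matrix $X$ of independent indeterminates, and extend $D$ by $DX=MX$. Put
\[
\cK:=\overline{\cF(X)},\qquad \cL:=\overline{\cL_0(X)} .
\]
The entries of $X^{-1}{\bf f}$ are killed by $D$. So Lemma \ref{Const} applies and gives $DE=DG/G\in\cK$. The entries of $X$ are algebraically independent over $\cL_0$, so $a\notin\cK$. Lemma \ref{Rigid}(ii) now yields $Dt=Dx=0$, whereas the vector field $D$ is nonzero.
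\end{proof}

\begin{prop}\label{PropW}
The step \eqref{First} is not of type {\rm(W)}. If $P=Q$ and the step is of type {\rm(J$_\lambda$)}, then $\lambda^2=\kappa^2$.
\end{prop}

\begin{proof}
Suppose that the step is of one of these types. Then $b\notin\cF$, and both $\tilde E:=2sb$ and $\tilde G:=e^{2sb}$ lie in $\cK:=\overline{\cF(b)}$. Define $\tilde\Theta$ from $\tilde E,\tilde G$ in the same way as $\Theta$, and let $\partial_b$ be the $\cF$-linear derivation of $\cK$ with $\partial_bb=1$. Since $s\neq0$, Lemma \ref{Res} gives $\tilde\Theta(\partial_b)\neq0$.

Let $D$ be a coordinate derivative. On $\cK$ we have $D=D_0+(Db)\partial_b$, where $D_0$ is the derivation of $\cK$ which agrees with $D$ on $\cF$ and kills $b$. The equality $\tilde\Theta(D)=0$ shows that $Db\in\cK$. Hence $\cF'=\cK$.

The commutator $[D,\partial_b]$ kills $\cF$, so it equals $\beta\partial_b$ for some $\beta\in\cK$. By \eqref{Closed}, both $\Theta(\partial_b)$ and $\tilde\Theta(\partial_b)$ solve the equation $D\varphi=\beta\varphi$. Their ratio is therefore killed by every coordinate derivative, and it is a complex number $c$. In other words,
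\[
\partial_b(E-c\tilde E)=\frac{\partial_bG}G-c\,\frac{\partial_b\tilde G}{\tilde G}.
\]
Both sides vanish by Lemma \ref{Res}. So $ta-csb\in\cF$, and $c\ne0$ because $a\notin\cF$. Thus $a$ is a nonconstant affine function of $b$ over $\cF$. By \eqref{dG},
\begin{equation}\label{Compare}
\Big(\frac rh-\ell\Big)\partial_ba=\frac{\partial_bG}{G}=c\,\frac{\partial_b\tilde G}{\tilde G}.
\end{equation}
For a step (W), the right-hand side lies in $\cF(b)=\cF(a)$. This contradicts Lemma \ref{Rigid}(i). The same applies to (J$_0$), since then $\xi_{2s}(b)\in\cF$.

Now let $P=Q$ and consider a step (J$_\lambda$) with $\lambda\neq0$. Since $b\notin\cF$, we have $u\neq0$. Write $\xi:=\xi_{2s}(b)$ and $\tilde\chi:=\partial_b\xi/\xi$. Equation \eqref{Jstep} and its logarithmic derivative give
\[
\Big(\frac{1-\xi}{1+\xi}\Big)^2=\frac{(1-u)b^2+u\lambda^2}{b^2},\qquad \frac{1-\xi}{1+\xi}\,\tilde\chi=\frac{2\lambda^2}{b(b^2-\lambda^2)} .
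\]
Consequently
\[
\frac{\partial_b\tilde G}{\tilde G}=2\tilde\chi-\frac4{b^2-1},\qquad
\tilde\chi^2=\frac{4\lambda^4}{(b^2-\lambda^2)^2\,[(1-u)b^2+u\lambda^2]} .
\]
The double poles of the last rational function are exactly $\pm\lambda$. By \eqref{Phi}, the same formulas hold for $a$ and $G$, with $\kappa$ and $4z/(1+z)^2$ in place of $\lambda$ and $u$. Let $\chi$ be the corresponding logarithmic derivative with respect to $a$.

The function $\chi^2$ has simple poles, so some automorphism of $\cK$ over $\cF(a)$ changes the sign of $\chi$. It sends $\tilde\chi$ to $\pm\tilde\chi$, and \eqref{Compare} forces the minus sign. Hence \eqref{Compare} splits into
\[
\frac{\partial_ba}{a^2-1}=\frac c{b^2-1},\qquad \chi\,\partial_ba=c\,\tilde\chi .
\]
Comparing poles in the first identity gives $a=\pm b$. Comparing double poles in the square of the second gives $\lambda^2=\kappa^2$.
\end{proof}

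\begin{proof}[Proof of Theorem \ref{Fixed}]
By Propositions \ref{PropL} and \ref{PropW}, none of the allowed steps can be the step \eqref{First}. For (ii), note that the pair $P=Q$ satisfies our standing assumptions: $H_0(z)=(1+z)/(1-z)$, $n=2\kappa^2\neq0$, and a projection of rank in $(0,1)$ is not free from itself.
\end{proof}

\section{The Burgers equation}

We now work in two variables. In view of the previous section, the following proposition completes the proof of Theorem \ref{Main}.

\begin{prop}\label{PropB}
The step \eqref{First} is not of type {\rm(B)}.
\end{prop}

\begin{proof}
Suppose that it is. Then $w\notin\cF$. In particular $w$ is not constant, so $w_u\neq0$. The vector fields $\partial_u,\partial_v$ and $\partial_t,\partial_x$ span the same space over $\cF$. Set
\[
D:=\partial_v+w\partial_u,\qquad p:=u-vw,\qquad \cK:=\overline{\cF(w)},\qquad \cK_0:=\overline{\C(u,v,w)} .
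\]
We have $Dw=Dp=0$ and $Dv=1$, and $\cK$ is stable under $D$. The argument has four parts. We show that $E$ and $G$ lie in $\cK$, and then that $D$ kills them. This leads to a cubic identity, which we refute by an expansion at $y=0$.

\medskip
\noindent\emph{Part 1: $E$ and $G$ lie in $\cK$.}
From $[D,\partial_u]=-w_u\partial_u$ we get $D(1/w_u)=1$. Hence $\delta:=w_u^{-1}\partial_u$ commutes with $D$, and the functions $p_j:=\delta^jp$ are killed by $D$. Moreover
\[
w_u=\frac1{p_1+v},\qquad \partial_up_j=w_u\,p_{j+1}.
\]
The field $\cF(w,p_1,p_2,\dots)$ is thus stable under $\partial_u$ and $D$, and its algebraic closure is $\cF'$. Lemma \ref{Const} gives $DE=DG/G\in\cK$. If $a\notin\cK$, Lemma \ref{Rigid}(ii) would give $Dt=Dx=0$, which is false. So $a\in\cK$, and therefore $h,\rho,E,G\in\cK$.

\medskip
\noindent\emph{Part 2: $DE=DG=0$.}
We first locate the constants of $D$ in $\cK$.

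\begin{lem}\label{Hur}
If $I\in\cK$ and $DI=0$, then $I\in\cK_0$.
\end{lem}

\begin{proof}
The coefficients of the minimal polynomial of $I$ over $\cF(w)$ are killed by $D$, so we may assume that $I\in\cF(w)$. The finitely many coefficients of this rational function can be realized as holomorphic functions on an open set where $(u,v)$ are coordinates. Since $w$ is transcendental over $\cF$, we may treat it as a third independent variable. Then $I_v+wI_u=0$. Near a point $(u_0,v_0,w_0)$ where the denominator of $I$ does not vanish, it follows that
\[
I(u,v,w)=\tilde I(w,u-vw)
\]
with $\tilde I$ holomorphic.

Choose $v_1\neq v_2$ close to $v_0$, and use $u_j:=p+v_jw$, $j=1,2$, as linear coordinates on the $(w,p)$-plane. Near $(w_0,u_0-v_0w_0)$ we have
\[
\tilde I=I(u_1,v_1,w)=I(u_2,v_2,w),\qquad w=\frac{u_1-u_2}{v_1-v_2}.
\]
So $\tilde I$ is rational in $u_2$ for each fixed $u_1$, and rational in $u_1$ for each fixed $u_2$. By Hurwitz's theorem (\cite{BM}, Chapter IX), a holomorphic function on a bidisc which is rational in each variable separately is rational. Hence $I\in\C(w,p)\subset\cK_0$.
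\end{proof}

Let $\partial_w$ be the $\cF$-linear derivation of $\cK$ with $\partial_ww=1$. Let $\tilde\partial_u$ be the derivation of $\cK$ which agrees with $\partial_u$ on $\cF$ and kills $w$. Both $\tilde\partial_u$ and $\partial_w+v\tilde\partial_u$ commute with $D$, as one checks on $\cF$ and on $w$. Since $\Theta(D)=0$, identity \eqref{Closed} shows that the values of $\Theta$ on these two derivations are killed by $D$. By Lemma \ref{Hur},
\[
\Theta(\partial_w)=\Theta(\partial_w+v\tilde\partial_u)-v\,\Theta(\tilde\partial_u)\in\cK_0 .
\]
Apply Lemma \ref{Sep} to the fields $\overline{\C(u,v)}\subset\cF\subset\cK$. It gives
\begin{equation}\label{InK0}
\partial_wE\in\cK_0,\qquad \partial_wG/G\in\cK_0 .
\end{equation}

Next choose a transcendence basis of $\cF$ over $\C(u,v)$. It is also one of $\cK$ over $\cK_0$. Let $\Delta$ be the $\cK_0$-linear partial derivative with respect to any element of this basis. It preserves $\cF$ and commutes with $\partial_w$. By \eqref{InK0},
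\[
\partial_w(\Delta E)=\Delta(\partial_wE)=0,\qquad \partial_w(\Delta G/G)=\Delta(\partial_wG/G)=0 .
\]
Thus $\Delta E$ and $\Delta G/G$ lie in $\cF$, as do $\Delta t$ and $\Delta x$. Lemma \ref{Rigid}(ii), applied to the subfield $\cF$, gives $\Delta E=\Delta G=0$. This holds for every element of the basis, so $E,G\in\cK_0$.

Finally, $\cK_0$ is the algebraic closure of $\C(w,p)(v)$, and $D$ acts on it as $d/dv$. Lemma \ref{Res} and $DE=DG/G$ now give $DE=DG=0$.

\medskip
\noindent\emph{Part 3: a cubic identity.}
We have $Dt=t_v+wt_u\neq0$, because $w\notin\cF$. Put $D_*:=(t/Dt)D$ and $q:=D_*x$. Then
\[
D_*f=tf_t+qf_x\qquad\text{for } f\in\cF .
\]
From $D_*E=0$ we get $D_*a=-a$. From $D_*G=0$ and \eqref{dG} we then get
\begin{equation}\label{q}
q=\frac{r-h\ell}2 .
\end{equation}

We now use the classical fact that the differential equation of straight lines is cubic in the slope, in any coordinates. Here is the verification. Since $D_*u=wD_*v$ and $D_*w=0$,
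\[
D_*v\;D_*^2u-D_*u\;D_*^2v=0 .
\]
For $f\in\cF$, the element $D_*^2f-f_xD_*q$ is a polynomial in $q$ of degree at most two over $\cF$. The coefficient of $D_*q$ in the last display is therefore
\[
u_xD_*v-v_xD_*u=t(u_xv_t-v_xu_t),
\]
which is a nonzero element of $\cF$. The remaining terms have degree at most three in $q$. Hence
\begin{equation}\label{Cubic}
D_*q=\Gamma_0+\Gamma_1q+\Gamma_2q^2+\Gamma_3q^3\qquad\text{with }\Gamma_j\in\cF .
\end{equation}

\medskip
\noindent\emph{Part 4: the cubic identity fails.}
Recall that $A=a^2x+m$, and let $r_a,r_x$ be the partial derivatives of the rational function $r(a,x)$. Then
\[
D_*r=-ar_a+qr_x,\qquad D_*\ell=-a\ell',\qquad hD_*h=-a^2(x^2-1)+Aq .
\]
Substitute these relations and \eqref{q} into \eqref{Cubic}. By Lemma \ref{Rigid}(i), we may equate separately the coefficients of $1$ and of $h$ over the field $\cF(a,\rho)$, which contains $h^2$. This gives
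\begin{align}
-\frac{ar_a}2+\frac{rr_x}4+\frac{A\ell^2}4
&=\Gamma_0+\frac{\Gamma_1r}2+\frac{\Gamma_2(r^2+h^2\ell^2)}4+\frac{\Gamma_3(r^3+3rh^2\ell^2)}8,\label{Even}\\
\frac{a\ell'}2-\frac{r_x\ell}4+\frac{\ell\,[2a^2(x^2-1)-Ar]}{4h^2}
&=-\frac{\Gamma_1\ell}2-\frac{\Gamma_2r\ell}2-\frac{\Gamma_3(3r^2\ell+h^2\ell^3)}8.\label{Odd}
\end{align}

The order of vanishing at $y=0$ is a valuation of $\C(a,\rho)$. Since $a\notin\cF$, extension of scalars turns it into a valuation $\ord$ of $\cF(a,\rho)$ which is trivial on $\cF$. By \eqref{a0} and \eqref{rho0},
\[
\ord(a-1)=k,\qquad \ord\ell=-k,\qquad \ord\ell'=-2k .
\]
The functions $r,r_a,r_x$ have no pole at $a=1$, because $|\kappa|,|\kappa'|<1$. Also $\ord h^2=0$ by \eqref{h}.

In \eqref{Odd}, every term other than $\Gamma_3h^2\ell^3$ has order at least $-2k$. Hence $\Gamma_3=0$. Identity \eqref{Even} then shows that $(A-\Gamma_2h^2)\ell^2$ has nonnegative order. So the polynomial in $a$
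\[
A-\Gamma_2h^2=\big[x-\Gamma_2(x^2-1)\big]a^2+m-\Gamma_2(2mx+n)
\]
is divisible by $(a-1)^2$. It is even and has degree at most two, so it is zero. Eliminating $\Gamma_2$ between its two coefficients, we obtain
\[
mx^2+nx+m=0 .
\]
Since $x$ is transcendental over $\C$, this forces $n=\kappa^2+\kappa'^2=0$, a contradiction.
\end{proof}

\section{Further developments}

The obstruction of Theorem \ref{Main} passes to the spectral density. Keep the standing assumptions of section 3. Suppose that $H$ extends holomorphically in $(t,z)$ to a neighbourhood of a point $(t_0,z_0)$, with $t_0>0$ and $|z_0|=1$, where $\Re H>0$. Near this point, the density of the law of $U_t$ with respect to the Haar measure is the restriction of
\[
\varrho:=\frac{H+H^*}2,\qquad H^*(t,z):=\overline{H(\bar t,1/\bar z)},
\]
where the bars now denote complex conjugation. Both $H$ and $-H^*$ solve \eqref{PDE}. Subtracting the two equations gives
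\[
\partial_t\varrho+z\partial_z\big[\varrho\,(H-\varrho)\big]=0 .
\]
One step (L) thus recovers $H$ from $\varrho$. It follows that $\varrho$ is not obtainable by the steps (A), (L), (W), (B) either.

The algebraicity of $H_0$ is essential to our proof, since it makes $G=e^{2ta}$ algebraic over $\C(x,a)$. We do not know whether Theorem \ref{Main} holds for every pair of projections. The computation in Part 4 rests on the expansions \eqref{a0} and \eqref{rho0}, which are valid for every non-free pair. The main task would be to find substitutes for Proposition \ref{PropL}, Proposition \ref{PropW} and Parts 1 and 2 when $\rho$ is transcendental over $\C(a)$.

\end{document}
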